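\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[font=small]{caption}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{An efficient polynomial-time approximation scheme for arbitrarily many parallel open shops with a fixed number of stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the parallel multi-stage open shops problem, each of $n$ jobs must be processed without preemption in one of $m$ identical $k$-stage open shops, and the makespan is to be minimized. Dong et al.\ gave an efficient polynomial-time approximation scheme (EPTAS) for constant $m$ and $k$, and asked whether a PTAS exists when $m$ is part of the input. We give an EPTAS for every fixed $k$ and arbitrary $m$. It finds a $(1+\epsilon)$-approximate schedule with $2^{O(\epsilon^{-k}\log^2(2/\epsilon))}+O(n)$ arithmetic operations. For fixed $\epsilon$ and variable $k$, it uses $2^{2^{O(k)}}+O(nk)$ operations. Both bounds are close to optimal under the Exponential Time Hypothesis. For no fixed $k$ can $\epsilon^{-k}$ be replaced by a smaller power of $1/\epsilon$, and the doubly exponential dependence on $k$ is necessary already for $\epsilon=1/1500$. The main tool is a matching argument. It shows that sufficiently small jobs affect the makespan of an open shop, up to a small error, only through the machine loads.
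\end{abstract}

\begin{keyword}
Scheduling; Parallel open shops; Makespan; Efficient polynomial-time approximation scheme; Exponential Time Hypothesis
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec_intro}

A producer with several identical workshops has to decide both where each job goes and when its operations take place. If the operations of a job may be performed in any order, each workshop is an open shop \cite{GS76}. This paper studies how fast these decisions can be made near-optimally when the number of workshops is large.

An instance consists of $m$ identical shops, each with one machine for every stage $j\in[k]=\{1,\ldots,k\}$, and a set $\J=\{J_1,\ldots,J_n\}$ of jobs. Job $J_i$ is a vector $(p_{i,1},\ldots,p_{i,k})$ of nonnegative rationals, where $p_{i,j}$ is the length of its operation at stage $j$. A schedule sends each job to one shop and gives each of its operations an uninterrupted time interval on the corresponding machine of that shop. Two operations may not overlap if they share a machine or a job. The objective is the \emph{makespan}, the time by which all operations have finished. For fixed $k$, the problem is written $P_m(O_k)\mid\mid C_{\max}$ if $m$ is also fixed, and $P(O_k)\mid\mid C_{\max}$ if $m$ belongs to the input. We write $P(O)\mid\mid C_{\max}$ if both numbers belong to the input.

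A $\rho$-approximation algorithm returns a schedule whose makespan is at most $\rho$ times the optimum. A \emph{polynomial-time approximation scheme} (PTAS) achieves $\rho=1+\epsilon$ in polynomial time for each fixed $\epsilon>0$. It is \emph{efficient} (an EPTAS) if it takes time $f(\epsilon)|I|^{O(1)}$, where $|I|$ is the input length. It is \emph{fully polynomial} (an FPTAS) if $f$ is a polynomial in $1/\epsilon$.

Chen et al.\ \cite{CZC13} introduced the problem with two stages. They obtained ratio $3/2$ for two shops and ratio $2$ for any number of shops. Dong et al.\ \cite{DJH19} found an FPTAS for $P_m(O_2)\mid\mid C_{\max}$. The work closest to ours is by Dong, Jin, Lin, Su, Tong and Xu \cite{DJL22}, who gave an EPTAS for $P_m(O_k)\mid\mid C_{\max}$. Their scheme enumerates the schedules of the big jobs in all shops together, and so needs $m$ to be constant. The threshold for being big is found by a shifting argument, whose analysis allows it to be about $\delta^{2^{mk/\delta}}$ with $\delta=\epsilon/(14mk^3)$. The resulting time bound is triply exponential in $1/\epsilon$. They asked whether $P(O_k)\mid\mid C_{\max}$ has a PTAS, even for $k=2$. We know of no earlier answer for any $k\ge2$.

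Our main result (Theorem~\ref{thm_main}) is a deterministic $(1+\epsilon)$-approximation algorithm for all $m$, $k$ and $\epsilon\in(0,1]$. With arithmetic at unit cost, its running time is
\begin{equation}\label{eq_time}
2^{(c_0\lambda/\epsilon)^k\log^2(2/\epsilon)}+O(nk),
\qquad \lambda=1+\log\min\{k,1/\epsilon\},
\end{equation}
where $c_0$ is an absolute constant. This gives an EPTAS for $P(O_k)\mid\mid C_{\max}$ and answers the question. The bound does not involve $m$. For fixed $k$, it is linear in $n$ and singly exponential in a power of $1/\epsilon$. A variant for few shops takes time $2^{m\log(2m)(2k/\epsilon)^{O(1)}}|I|^{O(1)}$, which is singly exponential in $k$ as well (Theorem~\ref{thm_few}).

We also prove two lower bounds under the Exponential Time Hypothesis (ETH), with $m$ part of the input.
\begin{itemize}
\item For fixed $k$, the first term of (\ref{eq_time}) is $2^{O(\epsilon^{-k}\log^2(2/\epsilon))}$. No scheme runs in time $2^{O((1/\epsilon)^{k-\delta})}|I|^{O(1)}$ for any $\delta\in(0,k)$ (Theorem~\ref{thm_eps}).
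\item For fixed $\epsilon$, the first term of (\ref{eq_time}) is $2^{2^{O(k)}}$. No algorithm achieves ratio $1+1/1500$ in time $2^{2^{o(k)}}|I|^{O(1)}$ (Theorem~\ref{thm_k}).
\end{itemize}

The main difficulty is to add small jobs to a schedule whose idle time is split into many short intervals. The usual remedy is to create a wide gap in size between big and small jobs, and this is what makes shifting expensive. We instead group the operations on each machine by their rounded length. If a length occurs often, then time slots of that length may be reserved anywhere: Hall's theorem matches the operations to the slots without conflicts. The lengths that occur rarely account for few operations in each dyadic range. Only these operations have to keep their positions, and they leave few idle intervals. This allows us to glue tiny jobs together before we know their shops. The glued instance has boundedly many job types, and we solve it exactly.

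Section~\ref{sec_related} discusses earlier work and the origin of the tools we use. Section~\ref{sec_prelim} sets up notation. Section~\ref{sec_alg} contains the algorithms, and Section~\ref{sec_lower} the lower bounds. Section~\ref{sec_concl} lists the remaining questions.

\section{Related Work}\label{sec_related}

With one shop, the problem is $O_k\mid\mid C_{\max}$. It is solvable in linear time for $k=2$ and NP-hard for $k\ge3$ \cite{GS76}. Sevastianov and Woeginger \cite{SW98} gave a PTAS for every fixed $k$. For variable $k$, Williamson et al.\ \cite{WHH97} excluded ratios below $5/4$ unless $\mathrm{P}=\mathrm{NP}$. Some superpolynomial dependence on $k$ is therefore to be expected.

With one stage, the problem is $P\mid\mid C_{\max}$, for which Hochbaum and Shmoys \cite{HS87} gave a PTAS. This problem is strongly NP-hard, so $P(O_k)\mid\mid C_{\max}$ has no FPTAS unless $\mathrm{P}=\mathrm{NP}$. Alon et al.\ \cite{AAWY98} obtained a linear-time scheme by replacing small jobs with equal pieces and solving a configuration integer program. Our algorithm follows this outline. Chen, Jansen and Zhang \cite{CJZ18} excluded time $2^{O((1/\epsilon)^{1-\delta})}|I|^{O(1)}$ under ETH. We claim nothing new for $k=1$.

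If the operations of a job may overlap in time, the problem becomes $k$-dimensional vector scheduling. Chekuri and Khanna \cite{CK04} gave a PTAS for fixed dimension. Bansal et al.\ \cite{BOVZ16} gave an EPTAS together with lower bounds that are doubly exponential in the dimension. These algorithms control only machine loads, which do not determine the makespan of an open shop. From them we take the idea of zeroing the negligible coordinates of a job.

Two other models with many machines are known to have a PTAS for fixed $k$. One is the multiprocessor open shop, in which a job chooses its machine at each stage independently \cite{JS00}. The other is an arbitrary number of parallel flow shops, in which all jobs visit the stages in the same order \cite{DJL20,GLM24}.

Merging jobs with proportional processing times is a technique of Fishkin, Jansen and Mastrolilli \cite{FJM08}. Grage, Jansen and Klein \cite{GJK19} reserve slots by size and then remove conflicts by exchanging jobs of equal size, in scheduling with bag constraints. Our insertion procedure applies a related idea to conflicts in time. The sources of the ingredients of our reductions are given in Section~\ref{sec_lower}.

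\section{Preliminary}\label{sec_prelim}

Logarithms have base $2$, and a \emph{power of two} is a number $2^t$ with $t\in\mathbb Z$. Operations occupy half-open intervals. An operation of length zero needs no machine time and is treated as absent. We discard jobs without operations and assume $m\le n$.

Running times count arithmetic operations, including floors and integer parts of logarithms. Counting bit operations instead changes the constant $c_0$ in (\ref{eq_time}) and adds a factor $|I|^{O(1)}$ with an absolute exponent.

Write $C^*(\J)$ for the optimal makespan of $\J$ on $m$ shops. For a job set $X$, let $L(X)=\max_j\sum_{J_i\in X}p_{i,j}$ be the largest machine load when $X$ is placed in one shop. Put $P_i=\sum_jp_{i,j}$ and $P=\sum_iP_i$. As noted in \cite[Lemma~1]{DJL22},
\[
\max\Big\{\frac{P}{mk},\ \max_iP_i\Big\}\le C^*(\J)\le\frac Pm+\max_iP_i .
\]
The lower bound is immediate, and the upper bound follows from list scheduling with one job at a time in each shop. We scale the instance so that the left side equals $1$. Then
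\begin{equation}\label{eq_scale}
P_i\le1,\qquad P\le mk,\qquad 1\le C^*(\J)\le k+1 .
\end{equation}

Fix $\epsilon\in(0,1]$. Let $q$ and $\kappa$ be the least powers of two with $q\ge16/\epsilon$ and $\kappa\ge k$, and set
\[
D=2\kappa^2q\ge32,\qquad \gamma=D^{-4},\qquad \theta=D^{-k-4}.
\]
Rounded lengths will belong to
\[
\F=\{a2^t : a\in\{q,q+1,\ldots,2q-1\},\ t\in\mathbb Z\}.
\]
This set is closed under multiplication by powers of two. It has exactly $q$ elements in each dyadic interval $[2^t,2^{t+1})$. Define
\[
\V=\{0\}\cup\Big\{x\in\F : x\ge\frac1{\kappa q},\ \kappa^2qx\in\mathbb Z\Big\},
\qquad
U=\Big\{u\in\V^k : \frac12\le\|u\|_1<2\Big\}.
\]
A \emph{regular job} is a job given in the form $su$, where the \emph{scale} $s\le1$ is a power of two and the \emph{shape} $u$ belongs to $U$. Its operations have lengths in $\F\cap[s/(\kappa q),2s)$.

\begin{lemma}\label{lem_shapes}
We have $|U|\le D^k$ and $|U|\le\big(\mathrm e^4q(2+\log\min\{q,\kappa\})\big)^k$.
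\end{lemma}

\begin{proof}
Each coordinate of a shape is a multiple of $2/D$ in $[0,2)$, which gives the first bound.

The set $\V\cap[0,1/\kappa)$ has at most $1+q\log q$ elements, because its positive elements lie in $[1/(\kappa q),1/\kappa)$. It also has at most $q+q\log\kappa$ elements, because at most $q$ of them are below $1/\kappa^2$. Hence
\[
\sum_{x\in\V}\mathrm e^{-\kappa x}
\le q(1+\log\min\{q,\kappa\})+q\sum_{t\ge0}\mathrm e^{-2^t}
\le q(2+\log\min\{q,\kappa\}).
\]
The second bound follows from $\kappa\le2k$ and
\[
|U|\le\sum_{u\in\V^k}\mathrm e^{\kappa(2-\|u\|_1)}
=\mathrm e^{2\kappa}\Big(\sum_{x\in\V}\mathrm e^{-\kappa x}\Big)^k. \qedhere
\]
\end{proof}

\section{Algorithm description and analysis}\label{sec_alg}

The scheme is called {\sc Round-Glue-Solve}. Procedure {\sc Round} makes all jobs regular (Section~\ref{sub_round}). Procedure {\sc Glue} bounds the number of scales (Section~\ref{sub_glue}), and {\sc Solve} schedules the resulting instance optimally (Section~\ref{sub_solve}). The analysis of {\sc Glue} rests on a fourth procedure, {\sc Insert} (Section~\ref{sub_insert}), which is executed only in the variant for few shops. Section~\ref{sub_eptas} puts the parts together.

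\subsection{Description and Analysis for {\sc Round}}\label{sub_round}

Each job is rounded relative to its own total length.

\begin{algorithm}[H]
\caption*{\sc Round}
\textbf{Input:} an instance $\J$ satisfying (\ref{eq_scale}).\\
\textbf{Output:} an instance $\bar\J$ of regular jobs.
\begin{algorithmic}[1]
\For{each job $J_i$}
  \State Let $s_i$ be the power of two with $s_i\le P_i<2s_i$;
  \State For $j\in[k]$, let $u_{i,j}$ be the largest element of $\V$ not exceeding $p_{i,j}/s_i$;
\EndFor
\State \Return the jobs $s_iu_i$, $i\in[n]$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_round}
{\sc Round} takes $O(nk)$ time. The jobs of $\bar\J$ are regular, $C^*(\bar\J)\le C^*(\J)$, and
\begin{equation}\label{eq_round}
p_{i,j}<\frac{s_i}{\kappa q}\quad\text{if }u_{i,j}=0,
\qquad
p_{i,j}\le\Big(1+\frac1q\Big)s_iu_{i,j}+\frac{s_i}{\kappa^2q}\quad\text{if }u_{i,j}>0 .
\end{equation}
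\end{lemma}

\begin{proof}
Let $x=p_{i,j}/s_i$. If $x<1/(\kappa q)$, then $u_{i,j}=0$. Otherwise let $2^t\le x<2^{t+1}$ and $g=\max\{2^t/q,1/(\kappa^2q)\}$. The number $g$ is a power of two with $g\le2^t$, and the elements of $\V$ in $[2^t,2^{t+1})$ are exactly the multiples of $g$ there. Thus $u_{i,j}=g\lfloor x/g\rfloor\ge2^t$ and
\[
x-u_{i,j}<g\le \frac{u_{i,j}}q+\frac1{\kappa^2q}.
\]
This proves (\ref{eq_round}) and the time bound.

Summing (\ref{eq_round}) over $j$ gives $1\le P_i/s_i\le(1+1/q)\|u_i\|_1+1/q$, so $\|u_i\|_1\ge1/2$. Also $\|u_i\|_1\le P_i/s_i<2$ and $s_i\le1$. Hence the job is regular. No length has increased, so the optimum has not increased.
\end{proof}

We call a schedule \emph{sorted} if it comes with the order of the operations on every machine and within every job.

\begin{lemma}\label{lem_restore}
A sorted schedule of $\bar\J$ with makespan $C\le(1+4/q)C^*(\J)$ can be turned in $O(nk)$ time into a schedule of $\J$ with makespan at most $(1+\epsilon)C^*(\J)$.
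\end{lemma}

\begin{proof}
We treat each shop separately. Its job set $X$ satisfies
\[
\sum_{J_i\in X}s_i\le2\sum_{J_i\in X}\|s_iu_i\|_1\le2kC .
\]

First consider the operations with $u_{i,j}>0$. Join each one to its successor on its machine and to its successor in its job. This gives an acyclic digraph of linear size. Restore the original lengths, and start each operation as early as the digraph permits. Every directed path has rounded length at most $C$. By (\ref{eq_round}), its original length is at most
\[
\Big(1+\frac1q\Big)C+\sum_{J_i\in X}\frac{ks_i}{\kappa^2q}\le\Big(1+\frac3q\Big)C=:C' .
\]
So all these operations finish by time $C'$.

Start each remaining operation, say that of $J_i$ at stage $j$, at time
\[
C'+\frac1{\kappa q}\Big(j-1+\sum_{J_h\in X,\ h<i}s_h\Big).
\]
Its length is below $s_i/(\kappa q)\le1/(\kappa q)$. Hence these operations overlap neither on a machine nor within a job. They finish by time
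\[
C'+\frac{2kC+k}{\kappa q}\le\Big(1+\frac5q\Big)C+\frac1q .
\]
Finally, $C^*(\J)\ge1$ and $(1+5/q)(1+4/q)+1/q\le1+12/q\le1+\epsilon$.
\end{proof}

\subsection{Description and Analysis for {\sc Insert}}\label{sub_insert}

In this subsection, $X$ is a set of regular jobs for a single shop. A \emph{class} consists of all operations of $X$ with a given stage and a given length. A class and its operations are \emph{frequent} if the class has at least $2D$ members, and \emph{rare} otherwise. An operation is \emph{short} if its length is below $2\gamma$, and \emph{long} otherwise. A job of scale at most $\gamma$ has only short operations.

The next lemma says that a frequent class fits into any slots reserved for it.

\begin{lemma}\label{lem_match}
Suppose that some operations of $X$ have been scheduled feasibly. Consider a frequent class of $r$ operations of length $p$ at stage $j$, none of them scheduled yet. Take any $r$ disjoint intervals of length $p$, called slots, during which machine $j$ is free. Then the operations can be assigned bijectively to the slots so that the schedule remains feasible.
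\end{lemma}

\begin{proof}
Say that an operation of the class is \emph{blocked} from a slot if a scheduled operation of the same job overlaps the slot. Put $R=2\kappa q$. By regularity, all operations of a job represented in the class have lengths in $(p/R,pR)$.

An interval shorter than $pR$ meets at most $R+1$ slots, since it contains all but at most two of the slots it meets. So each operation is blocked from at most $(k-1)(R+1)\le kR\le D$ slots. In the same way, a slot meets at most $R+1$ operations longer than $p/R$ on each other machine. So at most $D$ operations are blocked from any one slot.

Form the bipartite graph of the unblocked pairs. Each vertex has at most $D\le r/2$ non-neighbours on the other side. A nonempty set of at most $r/2$ operations therefore has at least $r/2$ neighbours, and a larger set has every slot as a neighbour. Hall's theorem gives a perfect matching. The slots are disjoint, so the new operations do not conflict with one another.
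\end{proof}

\begin{algorithm}[H]
\caption*{\sc Insert}
\textbf{Input:} regular jobs $X$; a set $\B\subseteq X$ containing all jobs of scale above $\gamma$; a number $T\ge L(X)$; a one-shop schedule $\pi$ of $\B$ with makespan at most $T$.\\
\textbf{Output:} a one-shop schedule of $X$.
\begin{algorithmic}[1]
\State Fix every long rare operation at its position in $\pi$;
\State For every frequent operation, reserve a slot of its length on its machine, as in the proof of Lemma~\ref{lem_insert};
\For{each frequent class}
  \State Match its operations to its slots by Lemma~\ref{lem_match};
\EndFor
\State Append the short rare operations to the schedule, one at a time.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_insert}
{\sc Insert} runs in polynomial time and returns a feasible schedule of $X$ with makespan at most $T+1/q$.
\end{lemma}

\begin{proof}
All long operations belong to jobs of $\B$, so Line~1 is well defined. Their lengths lie in $[2\gamma,2)$, which contains $4q\log D$ elements of $\F$. Each machine therefore has at most $(2D-1)\cdot4q\log D$ fixed operations. They divide the rest of $[0,T)$ into $g$ intervals, called \emph{gaps}, where
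\[
g\le8qD\log D\le4D^2\log D .
\]

We now reserve the slots on one machine. Assign each frequent operation of $\B$ to the gap that contains it in $\pi$. Let $f_1,\ldots,f_g\ge0$ be the lengths that remain unused in the gaps. Since $L(X)\le T$, the other frequent operations on this machine have total length at most $f_1+\cdots+f_g$. All of them are short.

Lay these operations end to end in a segment of length $f_1+\cdots+f_g$, and cut the segment into consecutive pieces of lengths $f_1,\ldots,f_g$. An operation that lies inside one piece is assigned to the corresponding gap. Fewer than $g$ operations are left over. In each gap, place consecutive slots for the operations assigned to it. Place the slots of the leftover operations consecutively from time $T$. The slots are disjoint from one another and from the fixed operations, and they all end by
\[
T+2\gamma g\le T+8D^{-2}\log D .
\]
Each frequent class has exactly as many slots as operations. Thus Lemma~\ref{lem_match} applies to the classes one after another.

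The elements of $\F$ below $2\gamma$ sum to at most $q(2\gamma+\gamma+\cdots)=4q\gamma$. The short rare operations of all stages therefore have total length at most $k\cdot2D\cdot4q\gamma\le4D^{-2}$. Appending them one at a time keeps the schedule feasible. Since $D\ge32$, the makespan exceeds $T$ by at most
\[
\frac{8\log D+4}{D^2}\le\frac2D\le\frac1q .
\]
Apart from sorting, the procedure computes at most $k|X|$ bipartite matchings.
\end{proof}

\subsection{Description and Analysis for {\sc Glue}}\label{sub_glue}

A job of $\bar\J$ is \emph{tiny} if its scale is at most $\theta/q$. Tiny jobs of the same shape are collected in \emph{containers} of scale $\theta$.

\begin{algorithm}[H]
\caption*{\sc Glue}
\textbf{Input:} the rounded instance $\bar\J$.\\
\textbf{Output:} an instance $\J'$ of regular jobs, none of them tiny.
\begin{algorithmic}[1]
\For{each shape $u$ of a tiny job}
  \State Scan the tiny jobs of shape $u$ and group them into bundles, opening a new bundle whenever the next job would raise the total scale above $\theta$;
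  \State Replace each bundle by one container job $\theta u$;
\EndFor
\State \Return the containers and the jobs that are not tiny.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_glue}
{\sc Glue} takes $O(nk+D^k)$ time, and $C^*(\J')\le(1+4/q)C^*(\J)$. A sorted schedule of $\J'$ can be turned in $O(nk)$ time into a sorted schedule of $\bar\J$ with no larger makespan.
\end{lemma}

\begin{proof}
Jobs are grouped by shape with a table of $D^k$ entries, which gives the time bound. To undo the gluing, run the stage-$j$ operations of a bundle consecutively inside the stage-$j$ operation of its container. They fit, because their scales sum to at most $\theta$. The operations of a container are disjoint in time, so no job overlaps itself.

To bound the optimum, put $C=C^*(\J)$ and take a schedule of $\bar\J$ with makespan at most $C$. Let $w_{\ell,u}$ be the total scale of the tiny jobs of shape $u$ in shop $\ell$. Put $\theta'=(1-1/q)\theta$. Every bundle of shape $u$ except the last has total scale above $\theta'$. So the number of containers of shape $u$ is at most
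\[
\Big\lceil\sum_\ell w_{\ell,u}/\theta'\Big\rceil\le\sum_\ell\lceil w_{\ell,u}/\theta'\rceil .
\]
Remove the tiny jobs, and distribute the containers so that shop $\ell$ receives at most $\lceil w_{\ell,u}/\theta'\rceil$ of shape $u$. Their total scale is at most $w_{\ell,u}/(1-1/q)+\theta$. By Lemma~\ref{lem_shapes} and $C\ge1$, every machine load is now at most
\[
\frac{C}{1-1/q}+2\theta|U|\le\Big(1+\frac2q\Big)C+2D^{-4}\le\Big(1+\frac3q\Big)C .
\]
In each shop, let $\B$ be the set of jobs other than containers. These jobs have a schedule of makespan at most $C$, and the containers have scale $\theta\le\gamma$. Lemma~\ref{lem_insert} with $T=(1+3/q)C$ gives a schedule of the shop with makespan at most $(1+4/q)C$.
\end{proof}

\subsection{Description and Analysis for {\sc Solve}}\label{sub_solve}

The \emph{type} of a regular job is the pair of its scale and its shape. Suppose that $\J'$ has $N$ types, and let $b\in\mathbb Z^N$ list their multiplicities. All scales lie in $(\theta/q,1]$, so
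\begin{equation}\label{eq_types}
N\le|U|\log(q/\theta)\le|U|(k+5)\log D .
\end{equation}
Every length in $\J'$ is a multiple of $(\theta/q)(2/D)$, and hence of $D^{-k-6}$. Moreover, $C^*(\J')\le(1+4/q)(k+1)\le D$. In this subsection we use $D^{-k-6}$ as the unit of time. Then all lengths are integers, and the optimum is at most
\[
H=D^{k+7}.
\]
Note that $k$, $2^k$ and $N$ are all at most $H$.

A shop with makespan at most $H$ holds at most $kH$ jobs. A \emph{configuration} is a vector $z\in\{0,\ldots,kH\}^N$, read as a multiset of jobs. Let $T(z)$ be its optimal makespan in one shop if this is at most $H$, and $\infty$ otherwise. For an integer $T\le H$, we have $C^*(\J')\le T$ if and only if the following system is feasible:
\begin{equation}\label{eq_ip}
\sum_{z:\,T(z)\le T}x_z\,z=b,\qquad
\sum_{z:\,T(z)\le T}x_z=m,\qquad x_z\in\mathbb Z_{\ge0}.
\end{equation}

We solve it with the following consequence of a theorem of Jansen and Rohwedder \cite{JR19}. Let $A$ be an integer matrix with $r$ rows, distinct columns, and entries of absolute value at most $\Delta\ge1$, and let $y\in\mathbb Z^r$. Then one can find a nonnegative integer solution of $Ax=y$, or decide that none exists, in time $(2r\Delta)^{O(r)}\log(2+\|y\|_\infty)$.

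\begin{algorithm}[H]
\caption*{\sc Solve}
\textbf{Input:} the glued instance $\J'$.\\
\textbf{Output:} an optimal sorted schedule of $\J'$.
\begin{algorithmic}[1]
\State For every configuration $z$, compute $T(z)$ and, if it is finite, a sorted schedule attaining it;
\State Find the least $T\in[H]$ for which (\ref{eq_ip}) has a solution $x$;
\State Use the stored schedule of $z$ in $x_z$ shops, and fill in jobs of the required types.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_solve}
{\sc Solve} finds an optimal sorted schedule of $\J'$ in time $H^{O(2^kN)}+O(nk)$.
\end{lemma}

\begin{proof}
Starting every operation as early as its machine order and job order permit shows that integer starting times suffice. We compute $T(z)$ by a search in a graph of states. A state records:
\begin{itemize}
\item the time $t\in\{0,\ldots,H\}$;
\item for each type $a$ and nonempty $S\subseteq[k]$, the number of waiting jobs of type $a$ whose unstarted operations are exactly those at the stages in $S$;
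\item for each busy machine, the type of its job, the set of stages at which that job has unstarted operations, and the remaining length of the current operation.
\end{itemize}
There are two kinds of move. The first starts an unstarted operation of a waiting job on its machine, provided the machine is idle. The second advances time by one unit. A job whose operation ends during this move becomes waiting again, or leaves if it has no operation left.

Begin at time $0$ with the jobs of $z$ waiting. The paths to a state without jobs describe exactly the feasible schedules with integer starting times, up to exchanging jobs of the same type. Hence $T(z)$ is the least time at which such a state is reachable, and a path to it gives a sorted schedule. The number of states is at most
\[
(H+1)(kH+1)^{2^kN}(2^kNH+1)^k=H^{O(2^kN)} .
\]
There are $H^{O(N)}$ configurations, so Line~1 takes time $H^{O(2^kN)}$.

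System (\ref{eq_ip}) has $N+1$ rows, entries at most $kH$, and right-hand sides at most $n$. Line~2 therefore takes time $H^{O(N)}\log(n+2)$. This is at most $H^{O(N)}+O(n)$, because $\alpha\beta\le\alpha^2+\beta^2$. Grouping the jobs by type and carrying out Line~3 take $H^{O(N)}+O(nk)$ further steps.
\end{proof}

\subsection{Description and Analysis for the EPTAS}\label{sub_eptas}

\begin{algorithm}[H]
\caption*{\sc Round-Glue-Solve}
\textbf{Input:} an instance $\J$ of $P(O)\mid\mid C_{\max}$ and $\epsilon\in(0,1]$.\\
\textbf{Output:} a schedule with makespan at most $(1+\epsilon)C^*(\J)$.
\begin{algorithmic}[1]
\State Scale $\J$ so that (\ref{eq_scale}) holds;
\State $\bar\J\leftarrow\textsc{Round}(\J)$;\quad $\J'\leftarrow\textsc{Glue}(\bar\J)$;\quad $\pi\leftarrow\textsc{Solve}(\J')$;
\State Replace the containers in $\pi$ by their bundles (Lemma~\ref{lem_glue});
\State Restore the original lengths (Lemma~\ref{lem_restore}), undo the scaling, and return the schedule.
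\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_main}
For all $m,k\ge1$ and $\epsilon\in(0,1]$, {\sc Round-Glue-Solve} is a $(1+\epsilon)$-approximation algorithm with running time
\[
2^{(c_0\lambda/\epsilon)^k\log^2(2/\epsilon)}+O(nk),
\]
where $\lambda=1+\log\min\{k,1/\epsilon\}$ and $c_0$ is an absolute constant. In particular, $P(O_k)\mid\mid C_{\max}$ has an EPTAS for every fixed $k$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem_glue} and~\ref{lem_solve}, Line~3 gives a sorted schedule of $\bar\J$ with makespan at most $(1+4/q)C^*(\J)$. The ratio follows from Lemma~\ref{lem_restore}.

The total time is $H^{O(2^kN)}+O(nk)$. By (\ref{eq_types}), the logarithm of the first term is $O(2^k|U|k^2\log^2D)$. Since $q<32/\epsilon$ and $\kappa<2k$, we have $2+\log\min\{q,\kappa\}\le7\lambda$ and $\log D=O(k\log(2/\epsilon))$. Lemma~\ref{lem_shapes} gives $|U|\le(224\,\mathrm e^4\lambda/\epsilon)^k$. The remaining factor $O(2^kk^4)$ is absorbed by a large enough $c_0$.
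\end{proof}

The threshold $\gamma$ in Lemma~\ref{lem_insert} is only polynomially small in $\epsilon/k$. For few shops, we can exploit this with enumeration and a linear program, as in \cite{DJL22}.

\begin{theorem}\label{thm_few}
For $\epsilon\in(0,1]$, the problem $P(O)\mid\mid C_{\max}$ has a $(1+\epsilon)$-approximation algorithm with running time $2^{m\log(2m)(2k/\epsilon)^{O(1)}}|I|^{O(1)}$, where the hidden constants are absolute.
\end{theorem}

\begin{proof}
Apply {\sc Round}, and call a job big if its scale exceeds $\gamma$. By (\ref{eq_scale}), there are at most $mk/\gamma$ big jobs, with at most $\nu=mk^2D^4$ operations. Enumerate all assignments of big jobs to shops and all linear orders of their operations. There are at most $(m\nu)^\nu$ choices. For each choice, start every operation of a big job as soon as the earlier operations of its job and of its machine have finished.

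Next, solve the linear program that assigns the other $n'$ jobs fractionally to shops and minimizes the largest machine load, counting the big jobs. Fix this load at its optimal value and take a basic solution. It has at most $n'+mk$ positive variables, so at most $mk$ jobs are split between shops. Give each shop at most $k$ of the split jobs. This raises every load by at most $2k\gamma\le1/q$. Run {\sc Insert} in every shop with the least admissible $T$, and keep the best schedule over all choices.

One choice agrees with an optimal schedule of $\bar\J$, both in the assignment and in the order of starting times. For that choice, the makespan of the big jobs and the value of the linear program are at most $C^*(\J)$. Lemma~\ref{lem_insert} then gives makespan at most $C^*(\J)+2/q$. Lemma~\ref{lem_restore} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec_lower}

ETH states that, for some $c>0$, no deterministic algorithm decides 3-SAT with $\nu$ variables in time $O(2^{c\nu})$. By the sparsification lemma \cite{IPZ01}, it also excludes time subexponential in the number of clauses. All algorithms in this section are deterministic.

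Both reductions start from the following problem, which we call {\sc Orientation}. The input is a simple bipartite graph $G$ with $\mu$ edges and degrees between $1$ and $3$. Each edge has a weight $w_e\in\{1,2\}$, and each vertex has a capacity $c_v\in\{0,\ldots,5\}$. The question is whether each edge can be given to one of its endpoints so that every vertex $v$ receives weight at most $c_v$. The next lemma combines Tovey's transformation \cite{Tov84} with the standard reduction for graph balancing; see \cite{EKS14}.

\begin{lemma}\label{lem_orient}
Under ETH, {\sc Orientation} cannot be decided in time $2^{o(\mu)}$.
\end{lemma}

\begin{proof}
Take a formula in which each clause involves one to three distinct variables, once each. After duplicating the clauses, every variable occurs at least twice. Replace the $r$ occurrences of a variable by new variables $x_1,\ldots,x_r$, and add the clauses $\neg x_t\vee x_{t+1}$ with indices modulo $r$. This preserves satisfiability. Each variable now occurs in three clauses, twice with one sign and once with the other.

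Let $G$ be the incidence graph of variables and clauses. At each variable, the two edges of equal sign have weight $1$, and the third has weight $2$. A variable has capacity $2$, so it can receive a set of edges exactly when they all have the same sign. The capacity of a clause is its total incident weight minus $1$, which says that at least one of its edges must go to a variable. Thus an orientation exists exactly when the formula is satisfiable. The number $\mu$ is linear in the original number of clauses.
\end{proof}

\subsection{Dependence on the accuracy}

Following Chen, Jansen and Zhang \cite{CJZ18}, we keep numbers small by passing information along chains of intermediate jobs. We build the chains with the classical routing argument of Bene\v{s} \cite{Ben65}. We identify their members by the convexity argument behind Behrend's construction \cite{Beh46}, which has also been used in lower bounds for Subset Sum \cite{ABHS19}.

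\begin{lemma}\label{lem_route}
Let $Z=\{0,\ldots,B-1\}^d$, and let $a,a':E\to Z$ be injective. Put
\[
(h_1,\ldots,h_{2d-1})=(d,d-1,\ldots,1,\ldots,d-1,d).
\]
For fixed $d$, one can find in polynomial time injective maps $a=a_0,a_1,\ldots,a_{2d-1}=a'$ from $E$ to $Z$ such that $a_{t-1}(e)$ and $a_t(e)$ agree outside coordinate $h_t$, for all $e$ and $t$.
\end{lemma}

\begin{proof}
The case $d=1$ is trivial. For $d>1$, call the first $d-1$ coordinates the prefix. Form a bipartite multigraph in which $e$ joins the prefix of $a(e)$ on the left to the prefix of $a'(e)$ on the right. Its degrees are at most $B$. By K\H{o}nig's theorem, it has a proper edge colouring with colours $0,\ldots,B-1$, which can be found in polynomial time.

Obtain $a_1$ from $a$, and $a_{2d-2}$ from $a'$, by replacing the last coordinate with the colour. Within a colour class, both prefix maps are injective. Apply induction to each class, keeping the last coordinate fixed.
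\end{proof}

To \emph{subdivide} an edge of weight $w$, replace it by a path whose edges have weight $w$ and whose inner vertices have capacity $w$. This does not change the answer to {\sc Orientation}. Indeed, each inner vertex takes at most one edge, so some end of the path must take an edge. Conversely, the whole path can be directed towards either end.

Below, $E_v$ is the set of edges at a vertex $v$. For a multiset $F$ of edges, $\phi(F)$ means $\sum_{f\in F}\phi(f)$.

\begin{lemma}\label{lem_label}
Fix $k$ and a multiple $d\ge2$ of $k$. From an instance $G$ of {\sc Orientation}, one can compute in polynomial time a subdivision $G'$ with $O(\mu)$ edges, a positive integer
\[
W=O\big(\mu^{(d/k+14)/(d-1)}\big),
\]
and labels $\phi:E(G')\to\{3W,\ldots,4W-1\}^k$ with the following property. For every vertex $v$ of $G'$, the only multiset $F$ of edges with $\phi(F)=\phi(E_v)$ is $E_v$.
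\end{lemma}

\begin{proof}
\emph{Addresses.} Let $B=\max\{3,\lceil\mu^{1/(d-1)}\rceil\}$. Each side of $G$ has at most $\mu$ vertices, so they can be named by distinct strings of $d-1$ digits in base $B$. Let $a(e)$ be the name of the left endpoint of $e$, followed by the number ($0$, $1$ or $2$) of $e$ among the edges at that endpoint. Define $a'(e)$ in the same way from the right endpoint. Apply Lemma~\ref{lem_route}, and put $h_0=h_{2d}=d$.

Subdivide $e$ into the edges $(e,0),\ldots,(e,2d-1)$, from left to right. The edge $f=(e,t)$ has \emph{layer} $t$ and \emph{address} $\alpha(f)=a_t(e)$. Layer and address together determine $f$. Left vertices of $G$ have level $0$, right vertices have level $2d$, and the vertex between $(e,t-1)$ and $(e,t)$ has level $t$. The edges at a vertex of level $t$ have layer $t-1$ or $t$, and their addresses agree outside coordinate $h_t$.

\emph{Codes.} For an edge $f$ of layer $t$, define
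\[
\tau(f)=tB^2+\alpha(f)_{h_t}B+\alpha(f)_{h_{t+1}},
\qquad
\psi(f)=\big(\alpha(f),\ \|\alpha(f)\|_2^2,\ \tau(f),\ \tau(f)^2,\ \tau(f)^3\big).
\]
Let $v$ have level $t$ and edges $f_1,\ldots,f_r$, where $r\le3$. Suppose that edges $g_1,\ldots,g_r$ satisfy $\sum_i\psi(g_i)=\sum_i\psi(f_i)$. We claim that they are $f_1,\ldots,f_r$ in some order.

The first $r$ power sums determine a multiset of $r$ numbers. After reordering, we may thus assume $\tau(g_i)=\tau(f_i)$ for all $i$. Then $g_i$ and $f_i$ have the same layer and the same address digit at coordinate $h_t$. Delete this coordinate. All $\alpha(f_i)$ become one vector $z$, and $\alpha(g_i)$ becomes some $z_i$. We have $\sum_iz_i=rz$ and $\sum_i\|z_i\|_2^2=r\|z\|_2^2$, so $\sum_i\|z_i-z\|_2^2=0$. Hence $g_i=f_i$ for all $i$, as claimed.

\emph{Labels.} The $d$ address coordinates of $\psi$ are below $B$. The other four are below $dB^2$, $2dB^2$, $(2dB^2)^2$ and $(2dB^2)^3$. Divide the address coordinates into $k$ groups of size $d/k$, and add the other four coordinates to the first group. Write each group as one integer in mixed radix, where the radix of a coordinate is three times its bound. These integers are below some $W=O(B^{d/k+14})$, and adding at most three of them causes no carry. Let $\phi(f)$ consist of the $k$ integers, each increased by $3W$.

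A sum of $r'\ge1$ labels has all its coordinates in $[3r'W,4r'W)$. For $r\le3$, the interval belonging to $r$ is disjoint from all the other intervals. So $\phi(F)=\phi(E_v)$ forces $|F|=|E_v|$. As there are no carries, the sums of the codes $\psi$ agree, and the claim gives $F=E_v$.
\end{proof}

\begin{theorem}\label{thm_eps}
Assume ETH, and fix $k\ge1$ and $\delta\in(0,k)$. Then $P(O_k)\mid\mid C_{\max}$ has no approximation scheme with running time $2^{O((1/\epsilon)^{k-\delta})}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Choose a multiple $d\ge2$ of $k$ so large that $(k-\delta)(d/k+14)/(d-1)<1$. Apply Lemma~\ref{lem_label} to an instance of {\sc Orientation}. Let $m$ be the number of vertices of $G'$, let $\one$ be the all-ones vector, and put
\[
Q=150W+5,\qquad T=k(Q+1)-1 .
\]
Create the following jobs:
\begin{itemize}
\item for each edge $f$ of $G'$, a \emph{light} job $6\phi(f)$ and a \emph{heavy} job $6\phi(f)+w_f\one$;
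\item for each vertex $v$ of $G'$, a \emph{vertex} job $(Q-c_v)\one-6\phi(E_v)$, all of whose entries exceed $78W>Q/2$;
\item for each stage, $m(k-1)$ \emph{fillers}, each with a single operation of length $Q+1$ at that stage.
\end{itemize}

Suppose that an orientation exists. The shop of $v$ receives the vertex job of $v$ and $k-1$ fillers per stage. For each $f\in E_v$, it receives the heavy job if $f$ is given to $v$, and the light job otherwise. Apart from fillers, every machine has load at most $Q$. Machine $j$ runs $j-1$ fillers, then its other operations, and then the remaining fillers. Those other operations lie in $[(j-1)(Q+1),j(Q+1))$. These intervals are disjoint for different $j$, so the schedule is feasible. Its makespan is at most $T$.

Conversely, take a schedule with makespan below $T+1$. No machine has $k$ fillers, so every machine has exactly $k-1$. Its remaining load is an integer and is therefore at most $Q$. Consequently each shop holds exactly one vertex job. In the shop of $v$, let $F_v$ be the multiset of edges whose jobs are present, and let $\omega_v$ be the total weight of the heavy ones. The load bound reads
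\[
6\big(\phi(F_v)-\phi(E_v)\big)\le(c_v-\omega_v)\one\le5\cdot\one .
\]
By integrality, $\phi(F_v)\le\phi(E_v)$ in every coordinate. Summed over $v$, both sides equal $2\phi(E(G'))$, so equality holds for every $v$. It follows that $\omega_v\le c_v$ and, by Lemma~\ref{lem_label}, that $F_v=E_v$. Giving each edge to the vertex whose shop holds its heavy job is thus a valid orientation.

A scheme run with $\epsilon=1/(T+1)$ therefore decides {\sc Orientation}. Since $1/\epsilon=O(W)$, the choice of $d$ makes the stated running time $2^{o(\mu)}$. This contradicts Lemma~\ref{lem_orient}.
\end{proof}

\subsection{Dependence on the number of stages}

In the preceding reduction, the relative gap is less than $1/k$. To obtain a constant gap, we make use of the rule that the operations of a job cannot overlap. Long operations will occupy some machines for almost the whole schedule. A job can then visit only few of these machines, even if its operations there are very short.

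\begin{theorem}\label{thm_k}
Under ETH, $P(O)\mid\mid C_{\max}$ has no $(1+1/1500)$-approximation algorithm with running time $2^{2^{o(k)}}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Let $G$ be an instance of {\sc Orientation}, and let $m\le2\mu$ be its number of vertices.

\emph{Strings.} Put $K=8\lceil\log(6\mu)\rceil$. A Hamming ball of radius $K/4$ contains at most a fraction $\mathrm e^{-K/8}$ of $\{0,1\}^K$. So the greedy algorithm finds $6\mu$ words at pairwise distance at least $K/4$, in time $2^{O(K)}=\mu^{O(1)}$. Colour the edges of $G$ properly with the colours $1,2,3$. Give a different word to each edge, and to each pair $(v,g)$ such that vertex $v$ has no edge of colour $g$. This uses at most $3m\le6\mu$ words.

A \emph{position} is an element of $[3]\times[K]$, and block $g$ is $\{g\}\times[K]$. The string $y_e$ of an edge of colour $g$ is its word, placed in block $g$ and undefined elsewhere. The string $y_v$ of a vertex is defined at all positions. Its block $g$ holds the word of the edge of colour $g$ at $v$, or the word of $(v,g)$ if there is no such edge.

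Two strings \emph{clash} if they differ in at least $K/4$ positions where both are defined. Distinct vertices share at most one edge, so their strings clash. The string $y_e$ agrees with the strings of both endpoints of $e$, and it clashes with the string of every other vertex.

\emph{The instance.} There are $m$ shops. Each position $x$ has two \emph{test stages} $(x,0)$ and $(x,1)$ and one \emph{control stage}. There is also one \emph{weight stage}, so $k=9K+1$. Put $\eta=1/240$ and create the following jobs.
\begin{itemize}
\item Each control stage and the weight stage has $m$ \emph{guards}. A guard has a single operation, of length $1-\eta$, at that stage.
\item Each vertex $v$ has a \emph{selector} for every position $x$. It has an operation of length $\eta$ at the control stage of $x$, and one of length $1-\eta$ at stage $(x,1-y_v(x))$.
\item Each vertex $v$ has a \emph{vertex job}. It has an operation of length $\eta(6-c_v)/6$ at the weight stage, and a \emph{probe} of length $1/(12K)$ at stage $(x,y_v(x))$ for every position $x$.
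\item Each edge $e$ has an \emph{edge job}. It has an operation of length $\eta w_e/6$ at the weight stage, and a probe of length $1/(12K)$ at stage $(x,y_e(x))$ wherever $y_e(x)$ is defined.
\end{itemize}

\emph{An orientation gives makespan $1$.} The shop of $v$ receives the vertex job and the selectors of $v$, the jobs of the edges given to $v$, and one guard for each guarded stage. During $[0,\eta)$, it runs the control operations of the selectors and the weight operations of the vertex and edge jobs. The latter fit because $v$ receives weight at most $c_v$. During $[\eta,1)$, it runs the guards and the other operations of the selectors. There are at most $6K$ probes in the shop, of total length at most $1/2$. They use only the stages $(x,y_v(x))$, which are otherwise idle. So they can run one at a time within $[\eta,1)$.

\emph{Makespan below $1+\eta/6$ gives an orientation.} Two guards do not fit on one machine, so every shop has exactly one guard at each guarded stage. A guard and two control operations have total length $1+\eta$. Hence every shop has at most one, and so exactly one, selector for each position. For a given shop, define the string $\sigma$ by the condition that its selector for $x$ uses stage $(x,1-\sigma(x))$.

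Every operation of length $1-\eta$ covers the interval $[7\eta/6,1-\eta)$. The rest of the schedule has total length below $7\eta/3$, and every probe at a stage $(x,1-\sigma(x))$ must run there. The probes of one job are disjoint in time. Therefore the string of any vertex job or edge job in the shop differs from $\sigma$ in fewer than
\[
\frac{7\eta}3\cdot12K=28\eta K<\frac K8
\]
positions. Thus no shop contains two jobs whose strings clash.

It follows that each shop contains exactly one vertex job, and that each edge job is in the shop of one of its endpoints. Let $\omega_v$ be the total weight of the edges in the shop of $v$. Its weight machine has load $1+\eta(\omega_v-c_v)/6<1+\eta/6$. By integrality, $\omega_v\le c_v$, so we have an orientation.

Since $\eta/6=1/1440>1/1500$, the assumed algorithm decides {\sc Orientation}. The instance has polynomial size and $k=O(\log\mu)$, so the algorithm takes time $2^{\mu^{o(1)}}$. This contradicts Lemma~\ref{lem_orient}.
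\end{proof}

\section{Conclusion}\label{sec_concl}

For every fixed number $k$ of stages, parallel open shops admit an EPTAS whose running time is linear in the number of jobs and independent of the number of shops. Under ETH, neither the power $k$ of $1/\epsilon$ in its exponent nor its doubly exponential growth in $k$ can be avoided. Two questions remain.
\begin{enumerate}
\item For fixed $k$, Theorems~\ref{thm_main} and~\ref{thm_eps} leave a factor $(1/\epsilon)^{o(1)}$ undetermined in the exponent. Can $P(O_k)\mid\mid C_{\max}$ with $k\ge2$ be approximated in time $2^{O(\epsilon^{-k})}|I|^{O(1)}$?
\item Both lower bounds use many shops, and Theorem~\ref{thm_few} shows that the dependence on $k$ is milder for few shops. What is the best running time when the number of shops lies between these two ranges?
\end{enumerate}

\end{document}
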